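# Which attention rules can reason with abstract symbols?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide softmax transformers are known to learn template tasks and to generalize to symbols absent from training. We ask which property of softmax is responsible, allowing in its place any permutation-equivariant rule of at most linear growth. In the infinite-width kernel regime, two second derivatives of the rule sort it into one of three types, and the resulting limits on what it learns hold at every depth. Sigmoid, ReLU and linear attention perceive unseen symbols only through the number of equal pairs, so they cannot tell ABA from ABB. A middle type perceives exactly how often the symbol at each position occurs. Every remaining rule learns every template task. In particular, a transformer that learns ABAB versus AABB learns all template tasks of the same length. We also prove that adding a multiple of the identity to the query–key matrix repairs sigmoid, ReLU and linear attention at depth two, and we determine the order of the sample size that softmax needs on the two test tasks at small logit scale.

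## 1 Introduction

A learner that has understood the pattern ABA can recognize it in symbols that it has never met. Boix-Adserà et al. [BSA+24] proved that a wide one-layer transformer acquires this ability for any finite family of patterns, even when only its readout is trained. They also proved that fully-connected networks do not.

Their transformer uses softmax. Softmax can be replaced by an entrywise sigmoid or ReLU with little loss on standard benchmarks [WLGK23, Ram+24], and theoretical work often drops it altogether. Does reasoning with abstract symbols survive the replacement? If it does not, can more layers restore it?

### 1.1 Probing attention rules with two template tasks

An *attention rule* is a map $g:\mathbb R^k\to\mathbb R^k$ that turns a row of logits into a row of attention weights. It is *pointwise* if $g_i(u)=\sigma(u_i)$. We probe a rule with two tasks, in which A and B stand for arbitrary distinct symbols.

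- *ABA versus ABB.* This is the infant rule-learning test of [MVBV99]. The first pattern ties positions $\{1,3\}$ and the second ties $\{2,3\}$.
- *ABAB versus AABB.* Here every symbol occurs twice, so the learner has to know which positions are tied to which.

Both tasks appear in the experiments of [BSA+24]. Writing $\partial_i\partial_j$ for a tie between positions $i$ and $j$, and subtracting one pattern from the other, gives (up to renumbering)
$$D_\triangle=(\partial_1-\partial_2)\,\partial_3,\qquad D_\square=(\partial_1-\partial_2)(\partial_3-\partial_4).$$

### 1.2 Main results

**(1) There are three types of attention, whatever the depth.** We consider infinitely wide transformers with MLP layers, skip connections and normalization.

**Theorem 1.1** (Informal Theorem 3.1). *At every depth, for both the random features kernel and the neural tangent kernel, the following holds.*

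| Type | Condition | Examples | What can be learned about unseen symbols |
|---|---|---|---|
| I | $D_\triangle g=0$ | sigmoid, ReLU, linear | at most the unordered list of multiplicities; for nonconstant pointwise rules, exactly the number of equal pairs |
| II | $D_\triangle g\ne0=D_\square g$ | sigmoid or ReLU of mean-centered logits | exactly the multiplicity at each position |
| III | $D_\square g\neq0$ | softmax, sparsemax, hardmax | every template task |

The failures are exact: the two templates receive the same prediction for every training set. Dividing sigmoid weights by their sum moves the rule from type I to type III, so the denominator alone makes the difference.

**(2) One task is complete.** A transformer in this family learns all template tasks if and only if it learns ABAB versus AABB (Corollary 3.2).

**(3) An identity term repairs pointwise attention.** Adding $aI$ to the query–key matrix was observed in [BSA+24] to save data. For pointwise rules it changes which tasks can be learned at all.

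**Theorem 1.2** (Informal Theorem 3.3). *With any $a\ne0$, sigmoid, ReLU and linear attention learn every template task at depth two or more. At depth one they still confuse ABA with ABB.*

**(4) The hierarchy reappears within softmax as a cost in data.**

**Theorem 1.3** (Informal Theorem 4.1). *Train the readout of a softmax transformer of any fixed depth and small logit scale $\beta$. Pad the patterns to length $k$ with distinct symbols, and use new symbols in every sample. Reaching constant squared error takes $\Theta(k^3\beta^{-4})$ samples for ABA versus ABB, and $\Theta(k^3\beta^{-6})$ for ABAB versus AABB.*

### 1.3 Related literature

The closest work is [BSA+24], from which we take template tasks, the matrix $N$ of kernel values between templates, and the identity term. Its positive theorem covers one softmax layer, a cosine activation, and almost all hyperparameters. Guan and Bradic [GB26] treat the logistic loss, assuming that $N$ is positive definite. Our proof verifies that assumption for every type III rule, at every depth and all positive logit and positional scales. Lazić et al. [LFGS26] study the separate difficulty of outputting unseen tokens.

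Chen and Zou [CZ24] show that two layers of ReLU attention can *represent* template matching, so the obstruction found here concerns learning and not expressivity. Fu et al. [FGBM23] analyze random-feature ReLU attention and obtain better in-distribution sample bounds from a query–key matrix with nonzero mean. Duranthon et al. [Dur+26] find a statistical advantage of softmax over linear attention in single-location regression.

The deep attention kernels are due to Hron et al. [HBSN20], and the linear-attention case of our negative result can be read off from their closed form. We also use Gaussian interpolation [Pri58], Hermite expansions of activations [DFS16], and the classical decomposition of functions on unordered pairs into three representations of the symmetric group [Dia88]. We know of no earlier classification of attention rules by generalization to unseen symbols.

## 2 Formal definition of tasks and rules

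Fix a length $k\ge5$, an infinite token alphabet, and a finite set of wildcards. Every string ends in a [CLS] token that occurs nowhere else in it.

**Definition 2.1** (following [BSA+24]). A *template* $z$ is a length-$k$ string of tokens and wildcards, considered up to renaming the wildcards. An *instance* substitutes distinct tokens for distinct wildcards. A *task* is a finite set of templates with positive probabilities and labels $f_*(z)\in\mathbb R$. A sample is a random instance of a random template, labeled by $f_*$ plus independent centered Gaussian noise. The data have *diversity* $\rho$ if, for each template, no token is substituted with probability above $1/\rho$.

Let $\mathcal R$ be the set of regular tokens, meaning those written in the templates. An instance is *fresh* for a set of strings if its substituted tokens occur neither in those strings nor in $\mathcal R$. We attach the following data to a template:

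- the matrix $R_z\in\{0,1\}^{k\times\mathcal R}$ recording where each regular token occurs;
- the equality matrix $(E_z)_{ij}=1(z_i=z_j)$, and its wildcard part $W_z=E_z-R_zR_z^T$;
- the multiplicity vector $\mu_z=E_z\mathbf 1$, and the *shape*, which is $\mu_z$ sorted;
- the *collision count* $\kappa_z=\mathbf 1^TE_z\mathbf 1$.

The pair $(R_z,E_z)$ determines $z$.

**Example.** We extend the two patterns of a test task to length $k$ by any common suffix without A or B. Then ABA and ABB have the same shape but different $\mu_z$, while ABAB and AABB have the same $\mu_z$.

**Definition 2.2.** A kernel $K$ *learns* a task if kernel ridge regression on $n$ independent samples, with ridge $\lambda=n\sqrt{1/n+1/\rho}$, satisfies $\hat f(x)\to f_*(z)$ in probability as $n,\rho\to\infty$. Here $z$ is any template of the task and $x$ is any instance of $z$ that is fresh for the training set.

The kernel *confuses* $z$ and $z'$ if $K(x,y)=K(x',y)$ for every string $y$ and all instances $x,x'$ of $z,z'$ that are fresh for $y$.

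Confusion forces every predictor $\sum_i c_iK(\cdot,x_i)$ to agree on fresh instances of $z$ and $z'$. This is so for any data, loss function and regularization.

**Definition 2.3.** An *attention rule* is a Borel, almost everywhere continuous map $g:\mathbb R^k\to\mathbb R^k$ with $\|g(u)\|=O(1+\|u\|)$ and $g(Pu)=Pg(u)$ for all permutation matrices $P$. Its *type* is given by the table above, with derivatives taken in the sense of distributions.

By equivariance, $D_\triangle g=0$ implies $D_\square g=0$, so each rule has exactly one type. Appendix D checks the examples.

## 3 Analysis for general attention rules

### 3.1 Deep transformer kernels

The network adds Gaussian token embeddings to Gaussian positional embeddings of scale $\gamma>0$, and then applies $L$ blocks. Each block has an unmasked multihead attention sublayer with rule $g$ and logit scale $\beta>0$, followed by an MLP sublayer. The MLP activation $\phi$ is Lipschitz and not affine. Each sublayer has RMS normalization at its input and a skip connection; [BSA+24] omit both for simplicity. The output is read at [CLS].

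Let $G^{xy}_{ij}$ be the limiting inner product between position $i$ of $x$ and position $j$ of $y$. Initially $G^{xy}_{ij}=1(x_i=y_j)+\gamma^2 1(i=j)$. Write $\hat G^{xy}_{ij}=G^{xy}_{ij}/(G^{xx}_{ii}G^{yy}_{jj})^{1/2}$ and
$$\Psi(S,S',T,t)=\mathbb E\big[g(\beta u)^T\,T\,g(\beta v)\big],\qquad (u,v)\sim \mathcal N\Big(0,\begin{bmatrix}S&tT\\ tT^T&S'\end{bmatrix}\Big).$$
The two sublayers increase $G^{xy}_{ij}$ by, respectively,
$$\Psi(\hat G^{xx},\hat G^{yy},\hat G^{xy},\hat G^{xy}_{ij})\qquad\text{and}\qquad F(\hat G^{xy}_{ij}).\tag{1}$$
Here $F(t)=\sum_m\phi_m^2t^m$, where $\phi_m$ are the normalized Hermite coefficients of $\phi$. Infinitely many $\phi_m$ are nonzero, and $F$ is Lipschitz on $[-1,1]$.

Training the readout corresponds to $K_{\rm RF}(x,y)=G^{xy}_{kk}$ after the last block. Appendix E derives (1). For Lipschitz $g$, it also defines the neural tangent kernel $K_{\rm NTK}$, which models lazy training of all weights.

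### 3.2 Three types of attention

**Theorem 3.1** (Trichotomy). *Let $L\ge1$ and $\beta,\gamma>0$. Let $K$ be $K_{\rm RF}$, or $K_{\rm NTK}$ if $g$ is Lipschitz.*

1. *If $g$ has type I, then $K$ confuses any two templates with the same $R_z$ and the same shape. If $g$ is pointwise and not almost everywhere constant, then $K$ learns a task if and only if $f_*$ is a function of $(R_z,\kappa_z)$.*
2. *If $g$ has type II, then $K$ learns a task if and only if $f_*$ is a function of $(R_z,\mu_z)$.*
3. *If $g$ has type III, then $K$ learns every task.*

*In both "if and only if" statements, templates with the same value of the statistic are confused.*

Types I and II confuse ABAB with AABB, which gives the following.

**Corollary 3.2** (A complete task). *If $K$ learns ABAB versus AABB with two different labels, then it learns every template task of length $k$.*

**Proof sketch.** The full proof is in Appendix A.

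*(1) Ties act through second derivatives.* Replace one fresh test string by another with the same regular tokens. Its covariance with the training strings is unchanged. Only the covariance among its own logits changes, by a multiple of $C=E_z-E_{z'}$. Gaussian interpolation shows that this change acts through
$$D_Cg:=\sum_{i,j}C_{ij}\,\partial_i\partial_jg .$$

*(2) Symmetry leaves three cases.* The matrices $C$ with $D_Cg=0$ form a permutation-invariant subspace, and there are few such subspaces. Among the differences $E_z-E_{z'}$ that matter, membership is decided by $D_\triangle g$ and $D_\square g$.

*(3) Depth creates no new directions.* Each sublayer applies a single scalar function to all entries of $G^{xx}$, and that function depends only on the shape. For two templates of the same shape, the change in covariance therefore remains a multiple of $C$ at every layer.

*(4) One MLP layer suffices.* If $D_Cg\ne0$, a Fourier argument shows that the first attention layer gives the two templates different mean features. The next MLP layer makes distinct mean features linearly independent.

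### 3.3 Repairing pointwise attention with an identity term

Add a multiple of the identity to each query–key matrix, scaled so that the logit from position $i$ to position $c$ gains $a\hat G^{xx}_{ic}$. We keep $a$ fixed.

**Theorem 3.3.** *Let $g_i(u)=\sigma(u_i)$ with $\sigma$ monotone and nonconstant, and let $a\neq0$. If $L=1$, then $K_{\rm RF}$ confuses any two templates with the same $(R_z,\kappa_z)$. If $L\ge2$, then $K_{\rm RF}$ learns every task.*

The first layer writes into each position the set of positions tied to it, and the second carries this information to [CLS]. One layer is not enough because [CLS] is tied to nothing. The proof is in Appendix B.

## 4 Analysis of data efficiency for softmax

Softmax has type III, but its Taylor polynomial of degree one has type I and that of degree two has type II. This suggests that the two test tasks have different costs at small $\beta$.

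Take either task with labels $\pm1$, and let $\omega=\mathbf 1^TW_z\mathbf 1$, which is the same for both templates. Train on $n/2$ noiseless instances of each template, every instance being fresh for the others.

**Theorem 4.1** (Exact learning curve). *Let $g$ be softmax and $K=K_{\rm RF}$. With any ridge $\lambda\ge0$, the prediction on a fresh instance $x$ of $z$ is*
$$\hat f(x)=\frac{n}{n+n_*}\,f_*(z),$$
*where $n_*$ does not depend on $n$. For $0<\beta\le\beta_0$,*
$$n_*\asymp(\omega k^2+\lambda k^4)\,\beta^{-\nu},\qquad \nu=\begin{cases}4&\text{for ABA versus ABB,}\\ 6&\text{for ABAB versus AABB.}\end{cases}$$
*The number $\beta_0>0$ and the implied constants depend only on $L,\gamma,\phi$.*

Theorem 1.3 is the case $\lambda=0$ and $\omega\asymp k$. Depth affects the constants but none of the exponents. The result agrees with the experiment of [BSA+24] in which a larger attention initialization helped readout-only training. The proof is in Appendix C.

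## 5 Discussion

In the kernel regime, whether a transformer learns all template tasks is decided by its attention rule, and adding layers does not change the answer. Our negative results rely on unmasked attention, independent positional embeddings and infinite width. Causal masks, rotary embeddings and feature learning all break the symmetry used in step (3), and we make no claim about them. It would be interesting to know whether each of these, like the identity term, makes depth useful for rules of types I and II.

## References

- [BSA+24] E. Boix-Adserà, O. Saremi, E. Abbe, S. Bengio, E. Littwin, J. Susskind. When can transformers reason with abstract symbols? ICLR 2024; arXiv:2310.09753.
- [CZ24] X. Chen, D. Zou. What can transformer learn with varying depth? Case studies on sequence learning tasks. arXiv:2404.01601.
- [DFS16] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS 2016.
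- [Dia88] P. Diaconis. *Group Representations in Probability and Statistics.* IMS, 1988.
- [Dur+26] O. Duranthon et al. Statistical advantage of softmax attention: insights from single-location regression. ICLR 2026; arXiv:2509.21936.
- [FGBM23] H. Fu, T. Guo, Y. Bai, S. Mei. What can a single attention layer learn? A study through the random features lens. NeurIPS 2023.
- [GB26] W. Guan, J. Bradic. When symbol names should not matter: a logistic theory of fresh-symbol classification. arXiv:2605.07120.
- [HBSN20] J. Hron, Y. Bahri, J. Sohl-Dickstein, R. Novak. Infinite attention: NNGP and NTK for deep attention networks. ICML 2020; arXiv:2006.10540.
- [LFGS26] N. Lazić, L. Fowl, A. György, C. Szepesvári. To see the unseen: on the generalization ability of transformers in symbolic reasoning. arXiv:2604.21632.
- [MVBV99] G. Marcus, S. Vijayan, S. Bandi Rao, P. Vishton. Rule learning by seven-month-old infants. *Science* 283, 1999.
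- [Pri58] R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4, 1958.
- [Ram+24] J. Ramapuram et al. Theory, analysis, and best practices for sigmoid self-attention. arXiv:2409.04431.
- [WLGK23] M. Wortsman, J. Lee, J. Gilmer, S. Kornblith. Replacing softmax with ReLU in vision transformers. arXiv:2309.08586.

## A Proof of Theorem 3.1

We use the Gaussian interpolation formula. If $f$ is smooth with polynomially bounded derivatives, $\Sigma_0,\Sigma_1\succeq0$, and $U_\theta\sim\mathcal N(0,(1-\theta)\Sigma_0+\theta\Sigma_1)$, then
$$\mathbb Ef(U_1)-\mathbb Ef(U_0)=\frac12\int_0^1\mathbb E\,(D_{\Sigma_1-\Sigma_0}f)(U_\theta)\,d\theta.\tag{2}$$
We write $\mathcal F$ for the Fourier transform of tempered distributions.

### A.1 Part 1. The differences that a rule ignores

**Lemma A.1.** *Let $C=E_z-E_{z'}$.*

1. *For type I, $\kappa_z=\kappa_{z'}$ implies $D_Cg=0$.*
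2. *For type II, $D_Cg=0$ if and only if $\mu_z=\mu_{z'}$.*
3. *For type III, $D_Cg=0$ if and only if $C=0$.*

*Proof.* The matrix $C$ has zero diagonal and, because of [CLS], zero last row. Put $H_{ij}=\partial_i\partial_jg$ for $i\ne j$. By equivariance, an identity $Dg=0$ stays true when the indices in $D$ are permuted.

Suppose $D_Cg=0$, and let $a,b,c,d$ be distinct. Subtracting the image of this identity under the transposition $(a\,b)$ gives
$$\sum_{j\ne a,b}(C_{aj}-C_{bj})(H_{aj}-H_{bj})=0.\tag{3}$$
Subtracting from (3) its image under $(c\,d)$ gives
$$(C_{ac}-C_{bc}-C_{ad}+C_{bd})\,(\partial_a-\partial_b)(\partial_c-\partial_d)g=0.\tag{4}$$

*Type I.* All $H_{ij}$ are equal, so $D_Cg=(\kappa_z-\kappa_{z'})H_{12}$.

*Type II.* The difference $H_{aj}-H_{bj}$ is nonzero and independent of $j\notin\{a,b\}$. If $D_Cg=0$, then (3) says that all row sums of $C$ are equal. The last one is zero, so $\mu_z=\mu_{z'}$.

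Conversely, $J_a=\frac12(H_{ab}+H_{ac}-H_{bc})$ is unchanged when either $b$ or $c$ is changed, so it depends only on $a$. Then $H_{ab}=J_a+J_b$, and $D_Cg=2\sum_a(C\mathbf 1)_aJ_a$ vanishes when $\mu_z=\mu_{z'}$.

*Type III.* Suppose $D_Cg=0$ and $C\neq0$. Taking $d=k$ in (4) gives $C_{ac}=C_{bc}$ for distinct $a,b,c<k$. So $C$ is a nonzero constant on the pairs in $[k-1]$. By equivariance, for every $l$ the sum of $H_{ij}$ over pairs avoiding $l$ is zero. Summing over $l$ shows that the sum over all pairs is zero, and hence $\sum_{j\ne l}H_{lj}=0$. With $\xi_+=\sum_j\xi_j$, this reads
$$\xi_l(\xi_+-\xi_l)\,\mathcal Fg=0\qquad\text{for all }l.$$
At a nonzero point of the support of $\mathcal Fg$, each coordinate is $0$ or $\xi_+$. Thus exactly one coordinate is nonzero, say the $m$th. Near that point $\xi_+-\xi_l\ne0$ for $l\ne m$, so $\xi_l\mathcal Fg=0$ there.

It follows that $\mathcal FH_{ij}$ is supported at the origin, so $H_{ij}$ is a polynomial. For a test function $\psi$, linear growth gives
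$$\int H_{ij}(tu)\psi(u)\,du=t^{-2}\int g(tu)\,\partial_i\partial_j\psi(u)\,du\to0\qquad(t\to\infty).$$
The left side is a polynomial in $t$, so it vanishes identically. Hence every $H_{ij}$ is zero, contradicting $D_\square g\ne0$. ∎

### A.2 Part 2. Confusion at every depth

**Lemma A.2.** *Suppose that $z,z'$ have the same shape, or that $g$ is pointwise and $\kappa_z=\kappa_{z'}$. Let $x,x'$ be instances whose substituted tokens avoid $\mathcal R$, and let $C=E_z-E_{z'}$.*

1. *After every sublayer, $G^{xx}$ and $G^{x'x'}$ have the same constant diagonal, and their difference is a multiple of $C$.*
2. *If also $R_z=R_{z'}$ and $D_Cg=0$, then both kernels confuse $z$ and $z'$.*

*Proof.* We show by induction that $G^{xx}$ and $G^{x'x'}$ are obtained from $E_z+\gamma^2I$ and $E_{z'}+\gamma^2I$ by applying the same scalar function entrywise. This implies the first claim.

The MLP step is immediate. For the attention step, put $S=\hat G^{xx}$ and $S'=\hat G^{x'x'}$. We need $\Psi(S,S,S,t)=\Psi(S',S',S',t)$ for $|t|\le1$. If the shapes agree, then $S'=PSP^T$ for a permutation matrix $P$, and equivariance gives the equality. If $g$ is pointwise, then
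$$\Psi(S,S,S,t)=\sum_{c,d}S_{cd}\,F_\sigma(tS_{cd}),\tag{5}$$
where $F_\sigma$ is defined like $F$ but from $\sigma(\beta\,\cdot)$. When $\kappa_z=\kappa_{z'}$, the matrices $S$ and $S'$ have the same multiset of entries, so the equality holds again.

For the second claim, let $x,x'$ be fresh for $y$. We show by induction that $G^{xy}=G^{x'y}$, and likewise for the tangent matrices $\Theta$ of Appendix E. This holds initially because $R_z=R_{z'}$. By the first claim the normalizing factors agree, so MLP sublayers preserve it.

In an attention sublayer, the only remaining dependence on $x$ is through expectations $\mathbb E[f(\beta u)h(\beta v)]$, where $f$ and $h$ are coordinates of $g$ or of its first derivatives. Passing from $x$ to $x'$ changes only $\operatorname{Cov}(u)$, and changes it by a multiple of $C$. Since $D_Cf=0$, formula (2) shows that the expectation is unchanged if $f$ and $h$ are smooth.

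In general we mollify $f$ and $h$, which preserves $D_Cf=0$. The increments (1) are positive semidefinite, so each self-Gram matrix is at least $\gamma^2I$. Thus $u$ and $v$ have densities, and the mollified functions converge in $L^2$ under their laws. ∎

### A.3 Part 3. A sufficient condition for learning

Let $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ be a kernel that is invariant under renaming the tokens other than [CLS]. It takes finitely many values, so it is bounded.

Take a sequence of mutually fresh instances of $z$. The Gram matrix of their features has constant diagonal and constant off-diagonal entries. The running averages of the features are therefore Cauchy, with a limit $M_z$. If $x$ is an instance of $z$ that is fresh for $y$, then
$$\langle M_z,\Phi(y)\rangle=K(x,y).$$
The matrix $N_{zz'}=\langle M_z,M_{z'}\rangle$ is the template matrix of [BSA+24]: its entries are the kernel values between mutually fresh instances. It is positive semidefinite and additive in $K$. Confused templates have equal $M_z$.

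The next lemma adapts the sufficient condition of [BSA+24] to singular $N$.

**Lemma A.3.** *If the distinct vectors among the $M_z$ are linearly independent, and $f_*(z)$ depends only on $M_z$, then $K$ learns the task.*

*Proof.* Put $\varepsilon=1/n+1/\rho$, so that $\lambda=n\sqrt\varepsilon$. Let $\hat w$ minimize $\sum_ir_i^2+\lambda\|w\|^2$, where $r_i$ is the $i$th label minus $\langle w,\Phi(x_i)\rangle$. Comparing with $w=0$ gives $\sum_ir_i^2=O_P(n)$ and $\|\hat w\|=O_P(\varepsilon^{-1/4})$. Stationarity gives $\sum_ir_i\Phi(x_i)=\lambda\hat w$.

Fix $z$, and let $\mathcal I$ index the samples whose template has vector $M_z$. In the span of the template vectors, choose $w^\circ$ having inner product $1$ with $M_z$ and $0$ with the other distinct ones. Then $\langle w^\circ,\Phi(x_i)\rangle=1(i\in\mathcal I)$, except for the $O_P(n/\rho)$ samples whose substituted tokens meet $\mathcal R$. Pairing the stationarity equation with $w^\circ$ and using Cauchy–Schwarz on the exceptions,
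$$\frac1n\sum_{i\in\mathcal I}r_i=O_P(\varepsilon^{1/4}).$$

For distinct $i,j\in\mathcal I$, the vectors $\Phi(x_i)-M_z$ and $\Phi(x_j)-M_z$ are orthogonal if the two samples are mutually fresh. This fails with probability $O(1/\rho)$. Hence $\mathbb E\|\frac1n\sum_{i\in\mathcal I}(\Phi(x_i)-M_z)\|^2=O(\varepsilon)$.

A fresh instance $x$ of $z$ has $\hat f(x)=\langle\hat w,M_z\rangle$. Writing $\xi_i$ for the label noise,
$$\frac{|\mathcal I|}n\big(\hat f(x)-f_*(z)\big)=\frac1n\sum_{i\in\mathcal I}\big(\xi_i-r_i-\langle\hat w,\Phi(x_i)-M_z\rangle\big)=O_P(\varepsilon^{1/4}).$$
Finally, $|\mathcal I|/n$ converges to a positive number. ∎

We also need a standard property of non-polynomial activations.

**Lemma A.4.** *Let $v_1,\dots,v_r$ be distinct vectors in the unit ball of a Hilbert space, all having positive inner product with one fixed vector. Then the matrix $[F(\langle v_i,v_j\rangle)]$ is positive definite.*

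*Proof.* Its quadratic form at $c$ is $\sum_m\phi_m^2\|\sum_ic_iv_i^{\otimes m}\|^2$. Since $v_i\ne0$ and $v_i\ne\pm v_j$, some $w$ makes the numbers $|\langle w,v_i\rangle|$ distinct and nonzero. If the form vanishes, then $\sum_ic_i\langle w,v_i\rangle^m=0$ for infinitely many $m$. For $c\neq0$ one term would dominate this sum at large $m$, so $c=0$. ∎

### A.4 Part 4. Separation by the first attention layer

Put $q=1+\gamma^2$. Let $p\in\mathbb R^k$ and $\zeta\in\mathbb R^{\mathcal R}$ be independent standard Gaussians, and define
$$\tau_z=\gamma p+R_z\zeta,\qquad h_z(t)=\mathbb E_{\eta\sim\mathcal N(0,W_z)}\,g\big(\beta(t+\eta)/\sqrt q\big).$$
Let $x,y$ be mutually fresh instances of $z,z'$. In the first attention sublayer, their logits at [CLS] can be realized as $u=(\tau_z+\eta)/\sqrt q$ and $v=(\tau_{z'}+\eta')/\sqrt q$, with $\eta,\eta'$ independent. After this sublayer we therefore have $G^{xy}_{kk}=\langle m_z,m_{z'}\rangle$, where
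$$m_z=\Big(\sqrt q,\ \frac{\gamma\,h_z(\tau_z)}{\sqrt q},\ \frac{R_z^Th_z(\tau_z)}{\sqrt q}\Big)\in\mathbb R\oplus L^2\oplus L^2.\tag{6}$$
Let $q_z=G^{xx}_{kk}$ at the same stage, and let $v_z=m_z/\sqrt{q_z}$, which has norm at most $1$. The first MLP sublayer contributes $F(\langle v_z,v_{z'}\rangle)$ to $N_{zz'}$. All other contributions come from positive semidefinite kernels, including $K_{\rm NTK}-K_{\rm RF}$. So for both kernels
$$N\succeq\big[F(\langle v_z,v_{z'}\rangle)\big].\tag{7}$$

**Lemma A.5.** *Let $g$ have type II or III, or be pointwise and not almost everywhere constant. If $v_z=v_{z'}$, then $R_z=R_{z'}$ and $D_{E_z-E_{z'}}g=0$. In the pointwise case, also $\kappa_z=\kappa_{z'}$.*

*Proof.* The first coordinate gives $q_z=q_{z'}$. The second then gives $h_z(\gamma p+R_z\zeta)=h_{z'}(\gamma p+R_{z'}\zeta)$ almost surely. As distributions in $p$, both sides are continuous in $\zeta$, so they agree for every $\zeta$. Taking $\zeta=0$ gives $h_z=h_{z'}$. Hence $h_z$ is invariant under translation along every column of $R_z-R_{z'}$.

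With $\tilde g=g(\beta\,\cdot/\sqrt q)$, we have $\mathcal Fh_z=e^{-\xi^TW_z\xi/2}\mathcal F\tilde g$, and the multiplier is smooth and nowhere zero. So a nonzero column $b$ of $R_z-R_{z'}$ would give $\sum_ib_i\partial_ig=0$. Here $b_k=0$. Choose $j$ with $b_j\neq0$ and subtract the image of the identity under $(j\,k)$, to get $(\partial_j-\partial_k)g=0$. By equivariance $(\partial_1-\partial_2)g=0$. Then $g$ has type I, and is constant if it is pointwise. This is excluded, so $R_z=R_{z'}$.

Now $W_z-W_{z'}=C:=E_z-E_{z'}$, and $h_z=h_{z'}$ gives $(e^{-\xi^TC\xi/2}-1)\mathcal F\tilde g=0$. The function $(e^{-t/2}-1)/t$ is smooth and nowhere zero on $\mathbb R$. Thus $(\xi^TC\xi)\mathcal F\tilde g=0$, which means $D_Cg=0$.

In the pointwise case, (5) gives $q_z=q+kF_\sigma(1)+(\kappa_z-k)F_\sigma(1/q)/q$. Since $F_\sigma(1/q)>0$, the equality $q_z=q_{z'}$ forces $\kappa_z=\kappa_{z'}$. ∎

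### A.5 Concluding the proof

Equal $\mu_z$ implies equal shape, and equal shape implies equal $\kappa_z$. So Lemmas A.1 and A.2 give all the confusion statements, and with them the "only if" directions.

For the other directions, group the templates by $(R_z,\kappa_z)$, $(R_z,\mu_z)$ or $(R_z,E_z)$, according as $g$ is pointwise, of type II or of type III. Templates in one group have the same $M_z$. By Lemmas A.5 and A.1, representatives of different groups have different $v_z$, and every $v_z$ has positive first coordinate. Lemma A.4 and (7) show that the vectors $M_z$ of the representatives are linearly independent. Lemma A.3 completes the proof. ∎

## B Pointwise attention with an identity term (Proof of Theorem 3.3)

Let $\sigma_m(t)$ be the $m$th normalized Hermite coefficient of $u\mapsto\sigma(\beta u+at)$. Since $\sigma$ is monotone and nonconstant and $a\ne0$, the function $\sigma_0$ is strictly monotone and $\sigma_1$ never vanishes. The attention increment of $G^{xy}_{ij}$ is now
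$$\sum_{m\ge0}(\hat G^{xy}_{ij})^m\sum_{c,d}\sigma_m(\hat G^{xx}_{ic})\,\sigma_m(\hat G^{yy}_{jd})\,(\hat G^{xy}_{cd})^{m+1}.\tag{8}$$

**Depth one.** Initially $\hat G^{xx}_{kc}=1(c=k)$ for every $x$. So at $i=j=k$, expression (8) depends only on the initial $G^{xy}$. For $y=x$ it depends only on the collision count. These two quantities and $G^{yy}_{kk}$ determine the MLP increment, which proves the confusion.

**Depth at least two.** For mutually fresh instances $x,y$ of $z,z'$, we can write $G^{xy}_{ij}=\langle m_{z,i},m_{z',j}\rangle$ at every stage, as follows. Initially $m_{z,i}=(\gamma e_i,R_z^Te_i)$, and we call the first $k$ coordinates *positional*. Put $w_{z,i}=m_{z,i}/\sqrt{G^{xx}_{ii}}$. An MLP sublayer appends the blocks $\phi_mw_{z,i}^{\otimes m}$. By (8), an attention sublayer appends the blocks
$$w_{z,i}^{\otimes m}\otimes\sum_c\sigma_m(\hat G^{xx}_{ic})\,w_{z,c}^{\otimes(m+1)},\qquad m\ge0.$$

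In the first attention sublayer, the block with $m=0$ contains the numbers $\gamma q^{-1/2}\sigma_0(\hat G^{xx}_{ic})$ for $c\in[k]$. As $\sigma_0$ is injective, they determine row $i$ of $E_z$. Hence the vectors $m_{z,1},\dots,m_{z,k}$ entering the second attention sublayer determine $z$.

In that sublayer, consider the block with $m=1$ and $i=k$. Pair its first tensor factor with the positional vector $e_k$, and its second with the positional vector $e_c$. The result is a nonzero multiple of $m_{z,c}$. The multiple is known, because the $c$th positional coordinate of $m_{z,c}$ is $\gamma$.

So the updated $m_{z,k}$ determines $z$. The updated $w_{z,k}$ does too, since its scale can again be read from a positional coordinate. These vectors are therefore distinct, and each has positive $k$th coordinate. Lemma A.4, applied to the second MLP sublayer, makes $N$ positive definite, and Lemma A.3 applies. ∎

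## C The learning curve of softmax (Proof of Theorem 4.1)

Renumbering the first $k-1$ positions does not change the kernel. We may therefore take the pair $z,z'$ to be ABA, ABB or ABAB, ABBA. In both cases $z'$ arises from $z$ by the swap $P$ of positions 1 and 2. For $C=E_z-E_{z'}$, the operator $D_C$ is $2D_\triangle$ or $2D_\square$.

Let $x,y$ be instances of $z$ and $x'$ an instance of $z'$, all mutually fresh. Put
$$\delta=K(x,y)-K(x',y),\qquad V=K(x,x)-K(x,y).$$
By the swap symmetry, these numbers are unchanged if $z$ and $z'$ exchange roles. The training kernel matrix is $VI$ plus a block-constant matrix with entries from $N$. The label vector is an eigenvector with eigenvalue $V+n\delta/2$. Its inner product with the kernel vector of a fresh test instance is $\pm n\delta/2$. This gives the stated curve with $n_*=2(V+\lambda)/\delta$. It remains to prove
$$\delta\asymp\beta^\nu k^{-4},\qquad V\asymp\omega k^{-2}.$$

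### C.1 Softmax estimates

Let $u$ be a centered Gaussian vector with unit variances, let $\beta\le1$, and evaluate $g$ and its derivatives at $\beta u$. Write $kg_i=e^{\beta u_i}/Z$ with $Z=\frac1k\sum_je^{\beta u_j}$. In each fixed $L^p$ norm, Minkowski's inequality gives $Z-1=O(\beta)$, and Jensen's inequality gives $1/Z\le\frac1k\sum_je^{-\beta u_j}=O(1)$. So in each fixed $L^p$, uniformly in $k$ and in the covariance,
$$kg_i=1+O(\beta),\qquad k(g_i-g_j)=\beta(u_i-u_j)+O(\beta^2).\tag{9}$$

We have $\partial_cg=g_c(e_c-g)$, and $\partial_b\partial_cg=g_bg_c(2g-e_b-e_c)$ for $b\ne c$. Hence
$$D_\triangle g=2(g_1-g_2)g_3\,g-g_3(g_1e_1-g_2e_2)-(g_1-g_2)g_3e_3,$$
$$D_\square g=2(g_1-g_2)(g_3-g_4)\,g-(g_3-g_4)(g_1e_1-g_2e_2)-(g_1-g_2)(g_3e_3-g_4e_4).$$
By (9), the following estimates hold in $L^2$:
$$\|D_\triangle g\|_1=O(k^{-2}),\qquad\|D_\square g\|_1=O(\beta k^{-2}),\tag{10}$$
$$k^2D_\triangle g_1=-1+O(\beta),\qquad k^2D_\square g_1=-\beta(u_3-u_4)+O(\beta^2).\tag{11}$$

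We also need a Lipschitz bound. Suppose that $S,S'$ have unit diagonal, that $t,t'$ and the entries of $T,T'$ lie in $[-1,1]$, and that both covariances below are positive semidefinite. Then
$$|\Psi(S,S',T,t)-\Psi(S,S',T',t')|\lesssim|t-t'|+k^{-2}\sum_{c,d}|T_{cd}-T'_{cd}|.\tag{12}$$
Indeed, changing the middle factor of $\Psi$ costs at most $\sum_{c,d}|T_{cd}-T'_{cd}|\,\mathbb E[g_c(\beta u)g_d(\beta v)]$. Changing the cross-covariance costs at most $4\beta^2\sum_{c,d}|tT_{cd}-t'T'_{cd}|\sup_\theta\mathbb E[g_c(\beta u)g_d(\beta v)]$, by (2) and $\|\partial_cg\|_1\le2g_c$. All these expectations are $O(k^{-2})$ by (9).

### C.2 Lower bounds

Each sublayer contributes a nonnegative amount to $\delta$ and to $V$, so it suffices to examine the first attention sublayer.

Write $\tau=\tau_z=\tau_{z'}$. By (6), $2\delta\ge(\gamma^2/q)\,\mathbb E\|h_z(\tau)-h_{z'}(\tau)\|^2$. By (2),
$$h_z(\tau)-h_{z'}(\tau)=\frac{\beta^2}{2q}\int_0^1\mathbb E\big[(D_Cg)(\beta u)\,\big|\,\tau\big]\,d\theta,$$
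where $u=(\tau+\eta_\theta)/\sqrt q$ and $\eta_\theta\sim\mathcal N(0,\theta W_z+(1-\theta)W_{z'})$. This $u$ has unit variances. In the second task, $\mathbb E[u_3-u_4\mid\tau]=\gamma(p_3-p_4)/\sqrt q$. By (11), the first coordinate of the difference therefore has $L^2$ norm $\gtrsim\beta^{\nu/2}k^{-2}$ once $\beta\le\beta_0$. Thus $\delta\gtrsim\beta^\nu k^{-4}$.

With $T=(\gamma^2I+R_zR_z^T)/q\succeq0$, the contribution of the same sublayer to $V$ is
$$\tfrac1q\,\mathbb E\big[g(\beta u)^TW_z\,g(\beta u)\big]+\tfrac12\,\mathbb E\big[(g(\beta u)-g(\beta v))^TT(g(\beta u)-g(\beta v))\big].$$
By (9), this is $\gtrsim\omega k^{-2}$.

### C.3 Upper bounds

At the input of a sublayer, write $S=\hat G^{xx}=\hat G^{yy}$, $S'=\hat G^{x'x'}=PSP$, $T=\hat G^{xy}$ and $T'=\hat G^{x'y}$. By Lemma A.2(1), normalization divides all four matrices by the same number, which is at least $1$. The same lemma gives $S-S'=\alpha C$, and $|\alpha|\le2$.

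*Bound on $V$.* Let $e$ be the maximum of $|G^{xx}_{ij}-G^{xy}_{ij}|$ over the pairs with $(W_z)_{ij}=0$, which include $(k,k)$. Initially $e=0$. We have $k^{-2}\sum_{c,d}|S_{cd}-T_{cd}|\le e+2\omega k^{-2}$. By (12) and the Lipschitz property of $F$, each sublayer replaces $e$ by $O(e+\omega k^{-2})$. Hence $V\lesssim\omega k^{-2}$.

*Bound on $\delta$.* By (1), $T$ is an entrywise function of $\gamma^2I+R_zR_z^T$. So $T$ is symmetric and $PTP=T$. The Gram matrix of arbitrarily many mutually fresh instances of $z$ has blocks $S$ on the diagonal and $T$ elsewhere. It is positive semidefinite, so $S\succeq T\succeq0$. Conjugating by $P$ gives $S'\succeq T$.

Consequently, for fixed $|t|\le1$, the quantity $\psi(S_1,S_2)=\Psi(S_1,S_2,T,t)$ is defined for all $S_1,S_2$ on the segment from $S'$ to $S$. Equivariance under $P$ gives $\psi(S,S)=\psi(S',S')$ and $\psi(S',S)=\psi(S,S')$. Applying (2) in each argument,
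$$\begin{aligned}2\big(\psi(S,S)-\psi(S',S)\big)&=\psi(S,S)-\psi(S',S)-\psi(S,S')+\psi(S',S')\\&=\frac{\alpha^2\beta^4}4\int_0^1\!\!\int_0^1\mathbb E\big[(D_Cg)(\beta u)^T\,T\,(D_Cg)(\beta v)\big]\,d\theta\,d\theta'.\end{aligned}$$
By (10), this is $O(\beta^\nu k^{-4})$.

Now let $e'=\max_{i,j}|G^{xy}_{ij}-G^{x'y}_{ij}|$, which is initially zero. Compare the attention increments $\Psi(S,S,T,T_{ij})$ and $\Psi(S',S,T',T'_{ij})$ through the intermediate value $\Psi(S',S,T,T_{ij})$. The last display and (12) show that they differ by $O(\beta^\nu k^{-4}+e')$. The MLP increments differ by $O(e')$. After $L$ blocks, $\delta\le e'\lesssim\beta^\nu k^{-4}$. ∎

## D Types of common rules

*Pointwise rules* have no mixed second derivatives, so they have type I.

*Centered rules* are $g_i(u)=\sigma(u_i-\bar u)$, where $\bar u$ is the mean logit. The operators $\partial_1-\partial_2$ and $\partial_3-\partial_4$ both annihilate $\bar u$, and at least one annihilates $u_i$. So $D_\square g=0$. Also $D_\triangle g_1=-\sigma''(u_1-\bar u)/k$. These rules have type II unless $\sigma$ is affine.

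*Normalized rules* are $g_i(u)=\sigma(u_i)/\sum_j\sigma(u_j)$, with $\sigma$ positive, $C^2$ and nonconstant. Here
$$D_\square g_5=\frac{2\sigma(u_5)\,(\sigma'(u_1)-\sigma'(u_2))\,(\sigma'(u_3)-\sigma'(u_4))}{(\sum_j\sigma(u_j))^3}.$$
A positive affine function is constant, so $\sigma'$ is not constant and these rules have type III.

*Focusing rules* are bounded rules with $g(tu)\to e_{\arg\max u}$ for almost every $u$ as $t\to\infty$. They include hardmax and sparsemax. If $D_\square g=0$, then by dominated convergence $D_\square$ annihilates hardmax. The mixed difference of hardmax with steps $2(e_1-e_2)$ and $3(e_3-e_4)$ would then vanish almost everywhere. But near $u=e_5$ it equals $e_5-e_1$. So focusing rules have type III.

## E Derivation of the kernels

**Architecture.** All weight matrices have independent standard Gaussian entries. Let $\bar Z\in\mathbb R^{k\times d}$ be the input of a sublayer, with its rows rescaled to norm $\sqrt d$. The attention and MLP sublayers add to the residual stream
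$$\frac1{\sqrt H}\sum_{h=1}^Hg\Big(\frac{\beta\bar ZW_{Q,h}^TW_{K,h}\bar Z^T}{d\sqrt{d_{head}}}\Big)\frac{\bar ZW_{V,h}^TW_{O,h}}{\sqrt{d\,d_{head}}}\qquad\text{and}\qquad\phi\Big(\frac{\bar ZW_A^T}{\sqrt d}\Big)\frac{W_B}{\sqrt{d_{mlp}}},$$
where $g$ acts on each row. The modification in Section 3.3 adds $a\bar Z\bar Z^T/d$ inside $g$.

**Random features kernel.** Let $d,d_{head},d_{mlp},H\to\infty$. Stack finitely many strings, and suppose inductively that $\bar Z\bar Z^T/d\to\hat G$ in probability. Condition on $\bar Z$.

The logits of a head are normalized sums of $d_{head}$ independent query–key products. They have bounded moments and converge in law to a centered Gaussian array, in which the entries $(x,i,c)$ and $(y,j,c')$ have covariance $\beta^2\hat G^{xy}_{ij}\hat G^{xy}_{cc'}$. Each limiting row has a density, so almost everywhere continuity of $g$ suffices for passing to the limit.

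Given the logits and values, the $d$ output columns are independent centered Gaussians. Their covariance is an average over $H$ independent heads. Each term has bounded variance, and its mean converges to the attention increment in (1). The cross term with the skip connection has mean zero and variance $O(1/d)$. The law of large numbers now gives the attention update, and the same argument gives the MLP update. In particular, both increments are positive semidefinite kernels on pairs $(x,i)$. The identity term shifts the limiting logits by $a\hat G^{xx}$, and a Hermite expansion then gives (8).

**Neural tangent kernel.** For Lipschitz $g$, we take the recursion of [HBSN20], written for our architecture, as the definition. Start from $\Theta=G$, and normalize $\hat\Theta$ by the same factors as $\hat G$. Omitting the superscript $xy$, and with $(u,v)$ as in (1), an attention sublayer increases $\Theta_{ij}$ by
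$$\mathbb E\big[g(\beta u)^T(2\hat G+\hat\Theta)g(\beta v)\big]+\beta^2\sum_{c,c'}\big((2\hat G_{ij}+\hat\Theta_{ij})\hat G_{cc'}+\hat G_{ij}\hat\Theta_{cc'}\big)\,\mathbb E\big[(\partial_cg)(\beta u)^T\hat G\,(\partial_{c'}g)(\beta v)\big].$$
An MLP sublayer increases it by $F(\hat G_{ij})+F'(\hat G_{ij})(\hat G_{ij}+\hat\Theta_{ij})$. We set $K_{\rm NTK}(x,y)=\Theta^{xy}_{kk}$ after the last block.

Each of these increments is the corresponding increment (1) plus further terms. Writing $\hat G$ and $\hat\Theta$ as Gram kernels expresses each further term as an expected inner product of tensor products. By induction $\Theta-G$ is positive semidefinite, as used in (7).
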